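# A Short Proof of Coverage for the Confidence Set for Group Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dzemski and Okui (2024) construct a confidence set for the group memberships of all units in a grouped panel. We give a short proof of its asymptotic validity that treats one unit at a time, in fixed dimension. Apart from textbook facts, it uses only the inequalities of Davydov and Burkholder. Stationarity, regularization and bounds on correlations are not needed. Our rate condition on the coefficient estimates is sharp. It follows from the published condition except in two degenerate regimes, where we show that the published statement is false without it.

## 1 Introduction

Grouped panel models describe heterogeneity by sorting units into a few latent groups (Bonhomme and Manresa 2015; Su, Shi and Phillips 2016). Because the sorting is estimated, some units may be misplaced. Dzemski and Okui (2024), henceforth DO, measure this uncertainty by testing each of the $N$ memberships at level $\alpha/N$ and collecting the assignments that survive. Their main result, Theorem 2, states that this set is asymptotically valid under serial dependence and estimated coefficients. Nishi and Okui (2026) use the single-unit version for inference on unit-specific coefficients.

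The proof in DO is the only one that we know of. It stacks the statistics of all units and applies the high-dimensional central limit theorem and long-run covariance bounds of Chang, Chen and Wu (2024). It also uses Nazarov's inequality (see Chernozhukov, Chetverikov and Kato 2017), the comparison inequality of Li and Shao (2002), a Fuk–Nagaev inequality, and more than a dozen supporting lemmas.

We give a proof that uses none of these results. We take the union bound first, so that it remains to bound one unit's rejection probability by $(\alpha+o(1))/N$. Three observations make this easy.

1. The test statistic and the critical value depend on the same $G-1$ estimated directions. One elementary bound on tilting a half-space controls the error in both.
2. An indicator can be smoothed so that its derivatives are bounded by multiples of the function itself. Each step of Lindeberg's replacement argument then costs a factor close to one, which preserves probabilities of order $1/N$.
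3. The long-run variance estimator is a quadratic form. One operator-norm bound accounts for the estimated coefficients in it.

Combining a union bound with a relative tail approximation is an established strategy. See Fan, Hall and Yao (2007), Chernozhukov, Chetverikov and Kato (2019) and, for time series, Chen, Shao, Wu and Xu (2016). The 2018 version of DO uses it for their conservative critical values. Chernozhukov and Chetverikov (2026) obtain relative approximations for correlated maxima under independent sampling, deducing them from a high-dimensional central limit theorem.

Our tools also have precedents. Babu and Singh (1978) study moderate deviations under strong mixing, and Zaitsev (1987) compares independent sums with Gaussian vectors on neighborhoods of Borel sets. Bentkus (1987) and Kuchibhotla, Mukherjee and Banerjee (2021) obtain relative errors by replacement arguments. The blocking that we use is Bernstein's. Our moment bound is classical (Yokoyama 1980), and we prove it by the decomposition of McLeish (1975).

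Sections 2 and 3 recall the model and the confidence set. Section 4 states the result and compares it with that of DO. Section 5 gives extensions, and Section 6 concludes. The proofs are in Appendix A.

## 2 Model

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, let
$$y_{it}=w_{it}'\theta^w+x_{it}'\theta_{g_i^0}+\sigma_iv_{it}.$$
The unobserved membership $g_i^0$ lies in $\{1,\dots,G\}$, where $G\ge2$, and $\sigma_i>0$ is a nonrandom scale. The dimensions of $x_{it}\in\mathbb R^p$ and $w_{it}$ are fixed. Estimators $\hat\theta^w$, $\hat\theta_g$ and $\hat g_i$ are given. As in Theorem 2 of DO, nothing is assumed about $\hat g_i$.

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_q$ for the $L^q$ norm.

## 3 Confidence set for group membership

### 3.1 Definition

For $0<\alpha<1$, the confidence set of DO is
$$\widehat C_\alpha=\prod_{i=1}^N\Big(\{g:\widehat T_i(g)\le\hat c_i(g)\}\cup\{\hat g_i\}\Big).$$

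### 3.2 Test statistic

Expanding the squares in their definition of the moment functions gives
$$\hat d_{it}(g,h)=(y_{it}-w_{it}'\hat\theta^w-x_{it}'\hat\theta_g)\,x_{it}'(\hat\theta_h-\hat\theta_g).$$
Given a kernel $K$ and a bandwidth $\kappa_N$, define for any vector series $u=(u_t)$
$$H(u)=\frac1T\sum_{s,t=1}^TK\Big(\frac{s-t}{\kappa_N}\Big)u_su_t'.$$
Let $\widehat\Xi_i(g)$ be $H$ applied to the series $(\hat d_{it}(g,h))_{h\ne g}$ minus its time average. Then
$$\widehat T_i(g)=\max_{h\ne g}\frac{T^{-1/2}\sum_t\hat d_{it}(g,h)}{\widehat\Xi_i(g)_{hh}^{1/2}}.$$

### 3.3 Critical values

Let $\widehat\Omega$ be the correlation matrix of $\widehat\Xi_i(g)$. For a regularization parameter $\epsilon_N$, put
$$\epsilon^*=\max\Big\{0,\ \epsilon_N-1+\max_{h\ne h'}\widehat\Omega_{hh'}\Big\}\in[0,\epsilon_N],$$
with $\epsilon^*=0$ if $G=2$. Given the data, draw $X\sim\mathcal N\big(0,(\widehat\Omega+\epsilon^*I)/(1+\epsilon^*)\big)$ and an independent $\chi^2_{T-1}$ variable. The critical value $\hat c_i(g)$ is the $(1-\alpha/N)$-quantile of
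$$\max_{h\ne g}X_h\Big/\sqrt{\chi^2_{T-1}/T}.\tag{1}$$
This is the rescaled multivariate $t$ quantile of DO. When $\widehat\Xi_i(g)$ is not positive semidefinite with positive diagonal, the test may be defined arbitrarily.

## 4 Asymptotic validity of the confidence set

Let $N\to\infty$ with $T=T(N)$. All parameters may depend on $N$. The assumptions and rate conditions hold uniformly over $i$, $t$ and the laws in a class $\mathbb P_N$.

**Assumption 1.**

1. (Orthogonality) $\mathbb E[x_{it}v_{it}]=0$.
2. (Groups) $G$ is fixed, and $\iota_N=\min_{g\ne h}|\theta_g-\theta_h|>0$.
3. (Estimation) There is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which the correct number of groups is used and $|\hat\theta^w-\theta^w|\vee\max_g|\hat\theta_g-\theta_g|\le r_N$.
4. (Full rank) $\Sigma_i=\operatorname{var}(T^{-1/2}\sum_tx_{it}v_{it})$ has eigenvalues bounded away from zero.
5. (Moments) $\|(x_{it}',w_{it}',v_{it})\|_q\le C_q$ for every $q<\infty$.
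6. (Mixing) For each $i$, the strong mixing coefficients of $(x_{it}',w_{it}',v_{it})_{t\le T}$ are at most $\mu(k)$, where $\mu(k)=O(k^{-q})$ for every $q$.

These conditions follow from Assumption 1 of DO. Their exponential bounds on tails and mixing coefficients imply parts 5 and 6. We omit their stationarity condition and their lower bound on correlations.

**Assumption 2.** The kernel is even and bounded, $|K(x)-1|\le C|x|$, and $|K(x)|\le C|x|^{-\vartheta}$ for some $\vartheta>1$. The bandwidth satisfies $\kappa_N\asymp T^\rho$ with $0<\rho<(\vartheta-1)/(3\vartheta-2)$.

This covers the kernels and bandwidths allowed by DO. Put $\underline\sigma_N=\min_i\sigma_i$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $N=O(T^\delta)$ for some $\delta>0$, that $0\le\epsilon_N=o(1/\log N)$, and that*
$$r_N\sqrt{\log N}\,\Big(\frac{\sqrt T}{\underline\sigma_N}+\frac1{\iota_N}\Big)\to0.\tag{2}$$
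*Then, for every $\alpha\in(0,1)$,*
$$\liminf_{N\to\infty}\inf_{P\in\mathbb P_N}P\big((g_i^0)_{i\le N}\in\widehat C_\alpha\big)\ge1-\alpha.$$

DO also impose lower bounds on $N$ and $\epsilon_N$. Theorem 1 allows $\epsilon_N=0$, which settles the question, raised in their supplement, of whether regularization is needed for validity. Dependence between units is unrestricted. In particular, the stacked series need not be mixing.

It remains to compare (2) with the rate condition printed in DO,
$$r_N\sqrt{T\log N}=o\big(1\wedge(\iota_N\underline\sigma_N)\big).\tag{3}$$
Under (3), the left side of (2) is
$$o\Big(\min\{\iota_N,\ 1/\underline\sigma_N\}+T^{-1/2}\min\{\underline\sigma_N,\ 1/\iota_N\}\Big).$$
Hence (3) implies (2) whenever $\iota_N$ and $\underline\sigma_N$ are bounded above, and also in both examples that DO discuss. The implication can fail only if, along a subsequence,

- $\iota_N\to\infty$ and $\underline\sigma_N\to0$, or
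- $\iota_N\sqrt T\to0$ and $\underline\sigma_N/\sqrt T\to\infty$.

In these two regimes, the published statement needs correcting. Its proof bounds an estimation error by a multiple of $r_N\sqrt T/(\iota_N\wedge\underline\sigma_N)$ and needs that error to be $o(1/\sqrt{\log N})$, which is more than (2). The next result shows that no proof can do without (2).

**Theorem 2.** *Let $T$, $K$, $\kappa_N$ and $\epsilon_N$ be as in Theorem 1. Suppose that positive sequences $r_N\to0$, $\iota_N$ and $\underline\sigma_N$ violate (2). Then there are models and estimators with these rates, satisfying both our Assumption 1 and that of DO, for which the conclusion of Theorem 1 fails for all small $\alpha$.*

Thus Theorem 1 contains Theorem 2 of DO for every choice of rates for which the latter is true. The proof of Theorem 1 does not use Theorem 2.

## 5 Extensions

Theorems 3 and 4 of DO are covered in the same way. Their conservative critical value $\sqrt{T/(T-1)}\,t_{T-1}^{-1}\big(1-\alpha/((G-1)N)\big)$ is at least $\hat c_i(g)$ by the union bound, so Theorem 1 applies to it.

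If $x_{it}v_{it}$ is serially uncorrelated, Theorem 1 also holds with $H(u)=T^{-1}\sum_tu_tu_t'$. The kernel enters only through three error terms in Lemma A.2. For this $H$, the bias term vanishes and the same arguments show that the other two are of order $T^{-1/2}$.

## 6 Conclusion

The validity of the confidence set reduces to a tail bound for one vector in $\mathbb R^p$. Since $N$ grows at most polynomially in $T$, moment estimates suffice to prove that bound. The argument also identifies (2) as the exact accuracy required of otherwise unrestricted estimators.

## References

Babu, G. J. and K. Singh (1978). Probabilities of moderate deviations for some stationary strong-mixing processes. *Sankhyā A* 40, 38–43.

Bentkus, V. (1987). Large deviations in Banach spaces. *Theory Probab. Appl.* 31, 627–660.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

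Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Chang, J., X. Chen and M. Wu (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30, 712–742.

Chen, X., Q.-M. Shao, W. B. Wu and L. Xu (2016). Self-normalized Cramér-type moderate deviations under dependence. *Ann. Statist.* 44, 1593–1617.

Chernozhukov, V. and D. Chetverikov (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* 86, 1867–1900.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

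Dzemski, A. and R. Okui (2024). Confidence set for group membership. *Quantitative Economics* 15, 245–277. Earlier versions: arXiv:1801.00332.

Fan, J., P. Hall and Q. Yao (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.

Kuchibhotla, A. K., S. Mukherjee and D. Banerjee (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27, 192–217.

Li, W. V. and Q.-M. Shao (2002). A normal comparison inequality and its applications. *Probab. Theory Related Fields* 122, 494–508.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3, 829–839.

Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

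Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52, 45–57.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 535–566.

## A Proofs of main results

### A.1 Notation

It suffices to argue along an arbitrary sequence of laws from $\mathbb P_N$. Assumptions 1 and 2 and $N=O(T^\delta)$ are in force throughout, $N$ is large, and all constants and order symbols are uniform in $i$.

A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. It is then $o(1/N)$. We write $X=O_*(b)$ if $\|X\|_q\le C_qb$ for every $q<\infty$. Such bounds may be added and multiplied. By Markov's inequality, $X=O_*(b)$ implies that $P(|X|>T^\gamma b)$ is negligible for each $\gamma>0$.

We use two classical inequalities.

- *Davydov (1968).* If the $\sigma$-fields of $X$ and $Y$ have strong mixing coefficient $\mu$ and $1/q+1/q'<1$, then $|\operatorname{cov}(X,Y)|\le12\mu^{1-1/q-1/q'}\|X\|_q\|Y\|_{q'}$.
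- *Burkholder (1973).* Martingale differences satisfy $\|\sum_{t\le n}D_t\|_q\le C_q\sqrt n\max_t\|D_t\|_q$ for $2\le q<\infty$.

Fix a unit, drop its index, and let $g$ be its true group. Define
$$\xi_t=\Sigma^{-1/2}x_tv_t,\qquad\hat\xi_t=\Sigma^{-1/2}x_t(y_t-w_t'\hat\theta^w-x_t'\hat\theta_g)/\sigma.$$
Let $\widehat V$ be $H$ applied to $\hat\xi$ minus its time average, and put
$$W=T^{-1/2}\sum_t\xi_t,\qquad\widehat W=\widehat V^{-1/2}\,T^{-1/2}\sum_t\hat\xi_t.$$
Note that $\operatorname{var}(W)=I$. For $h\ne g$, let $a_h$ and $\hat a_h$ be the unit vectors in the directions of $\Sigma^{1/2}(\theta_h-\theta_g)$ and $\widehat V^{1/2}\Sigma^{1/2}(\hat\theta_h-\hat\theta_g)$.

We have $\hat d_t(g,h)=\sigma(\hat\theta_h-\hat\theta_g)'\Sigma^{1/2}\hat\xi_t$. Therefore, whenever $\widehat V$ is positive definite and all $\hat\theta_h\ne\hat\theta_g$,
$$\widehat T(g)=\max_h\hat a_h'\widehat W,\qquad\widehat\Omega_{hh'}=\hat a_h'\hat a_{h'}.\tag{4}$$

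Finally, $Z\sim\mathcal N(0,I_p)$, the set $A^\psi$ is the open $\psi$-neighborhood of $A$, and $\phi$ and $\bar\Phi$ are the standard normal density and upper tail.

### A.2 Proofs

**Proof of Theorem 1.** By (2) and the bound on $\epsilon_N$, we can choose $\psi=\psi_N\ge1/\log N$ with
$$\psi\sqrt{\log N}\to0,\qquad r_N\sqrt T/\underline\sigma_N+r_N/\iota_N+\sqrt{\epsilon_N}=o(\psi).$$
Every negative power of $T$ is also $o(\psi)$. Let $\mathcal E_i$ be the event that, for unit $i$, the conditions for (4) hold and
$$|\widehat W-W|\le\psi,\qquad\max_h|\hat a_h-a_h|\le\psi.$$
By Lemma A.2, $P(\mathcal E\setminus\mathcal E_i)$ is negligible.

Fix $\beta\in(\alpha,1)$. Choose the nonrandom threshold $c=c_i$ so that
$$R=\{z:\max_ha_h'z>c\}\quad\text{satisfies}\quad P(Z\in R)=\beta/N.$$
Then $\bar\Phi(c)\le\beta/N\le G\bar\Phi(c)$, so $1\le c\le C\sqrt{\log N}$ and $\psi c\to0$. Let $B$ be the union of the sets that Lemma A.3 provides for the directions $a_h$. Then $P(Z\in B)=o(1/N)$.

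*Step 1: On $\mathcal E_i$, the critical value exceeds $c$.* Hold the data fixed. By (4), the vector in (1) can be generated as
$$X_h=(\hat a_h'Z+\sqrt{\epsilon^*}\,\zeta_h)/\sqrt{1+\epsilon^*},$$
where $Z$, the standard normal variables $\zeta_h$ and $\chi^2_{T-1}$ are independent. The event
$$F=\Big\{\sqrt{\epsilon_N}\max_h|\zeta_h|\le\psi,\quad c\sqrt{(1+\epsilon_N)\chi^2_{T-1}/T}\le c+\psi\Big\}$$
is independent of $Z$. Its probability tends to one because $\sqrt{\epsilon_N}+c(\epsilon_N+T^{-1/2})=o(\psi)$.

If $Z\in R\setminus B$, Lemma A.3 gives $\hat a_h'Z>c+2\psi$ for some $h$. If $F$ occurs as well, the variable (1) exceeds $c$. This happens with probability $(\beta+o(1))/N>\alpha/N$. Hence $\hat c(g)>c$.

*Step 2: One unit.* Let $A=A_i$ be the nonrandom open set of all $z$ such that $b'z>c-\psi$ for some unit vector $b$ within distance $\psi$ of some $a_h$. On $\mathcal E_i$, a rejection of the true group implies $W\in A$, by (4) and Step 1.

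Each $z\in A^\psi$ satisfies $b'z>c-2\psi$ for such a vector $b$. Lemma A.3 therefore gives $A^\psi\subset R\cup B$. By Lemma A.4,
$$P(W\in A)\le(1+o(1))P(Z\in R\cup B)+o(1/N)=(\beta+o(1))/N.$$

*Step 3: All units.* The probability of non-coverage is at most
$$P(\mathcal E^c)+\sum_{i=1}^N\big[P(\mathcal E\setminus\mathcal E_i)+P(W_i\in A_i)\big]\le\beta+o(1).$$
Let $\beta\downarrow\alpha$. ∎

**Proof of Theorem 2.** Take $G=p=2$, $w_{it}=0$, $\sigma_i=\underline\sigma_N$, $\theta_1=0$ and $\theta_2=(\iota_N,0)'$. Let $x_{it}\sim\mathcal N(0,I_2)$ and let the $v_{it}$ be fair signs, all independent. Put units $i<N$ in group 1 and unit $N$ in group 2, and set every $\hat g_i=2$. The data satisfy both versions of Assumption 1, and the $W_i$ are independent $\mathcal N(0,I_2)$ vectors.

Let $\ell=\sqrt{2\log N}$ and $\bar\Phi(z)=\alpha/N$. Mills' ratio gives $z/\ell\to1$ and $N\bar\Phi(z-u/\ell)\to\alpha e^u$ for each $u$. Since $\chi^2_{T-1}/T=1+O_*(T^{-1/2})$, it follows that the critical value is $z+o(1/\ell)$. Let $j$ maximize the first coordinate $W_{i1}$ over $i<N$. Then
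$$P(W_{j1}>z-u/\ell)\to1-\exp(-\alpha e^u),$$
and $W_{j2}$ is standard normal and independent of $W_{j1}$.

Since (2) fails, one of two cases holds for some $\tau>0$ along a subsequence.

- If $r_N\ell\sqrt T/\underline\sigma_N\ge\tau$, take $\hat\theta_1=(-\tau\underline\sigma_N/(\ell\sqrt T),0)'$ and $\hat\theta_2=\theta_2$. Put $U=\tau$.
- If $r_N\ell\sqrt T/\underline\sigma_N\to0$ and $r_N\ell/\iota_N\ge\tau$, take $\hat\theta_1=0$ and $\hat\theta_2=\iota_N(1,\tau\operatorname{sign}(W_{j2})/\ell)'$. Put $U=\tau|W_{j2}|-\tau^2/2$.

The estimation error is at most $r_N$ and is $o(\underline\sigma_N/\sqrt T)$. Apply Lemma A.2(i) to all units, with this error in place of $r_N$. Up to a factor $1+O_P(T^{-2\gamma})$, the statistic $\widehat T_j(1)$ equals, in the two cases,
$$W_{j1}+\frac{\tau}{\ell T}\sum_tx_{jt,1}^2\qquad\text{and}\qquad\frac{W_{j1}+\tau|W_{j2}|/\ell}{\sqrt{1+\tau^2/\ell^2}}.$$
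Thus $\widehat T_j(1)=W_{j1}+(U+o_P(1))/\ell$, and the probability of excluding the true group of unit $j$ tends to $\mathbb E[1-\exp(-\alpha e^U)]$.

As $\alpha\downarrow0$, this limit divided by $\alpha$ tends to $\mathbb Ee^U$. That expectation is $e^\tau$ in the first case and $2-2\bar\Phi(\tau)$ in the second. Both exceed one. ∎

### A.3 Supporting lemmas

**Lemma A.1 (Moments of sums).** *Let $X_1,\dots,X_n$ be centered and uniformly $O_*(1)$, with mixing coefficients at most $\mu(k)$. Then $\sum_tX_t=O_*(\sqrt n)$.*

*Proof.* We may take $X_t$ scalar and $q\ge2$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, trivial for $t\le0$, and set $\mu(0)=1$. Davydov's inequality with exponents $2q$ and $q/(q-1)$ gives, by duality,
$$\|\mathbb E[X_t\mid\mathcal F_{t-k}]\|_q\le C_q\,\mu(k)^{1/(2q)}.$$
Write $X_t=\sum_{k\ge0}D_{tk}$ with $D_{tk}=\mathbb E[X_t\mid\mathcal F_{t-k}]-\mathbb E[X_t\mid\mathcal F_{t-k-1}]$. For fixed $k$, these are martingale differences in $t$. Burkholder's inequality gives $\|\sum_tD_{tk}\|_q\le C_q\sqrt n\,\mu(k)^{1/(2q)}$, which is summable in $k$. ∎

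**Lemma A.2 (Estimation error).** *Suppose that $r_N\sqrt T/\underline\sigma_N=O(1)$. There is $\gamma>0$ such that the following hold on $\mathcal E$, outside an event of negligible probability.*

*(i) $|\widehat V-I|\le T^{-2\gamma}$.*

*(ii) If also $r_N/\iota_N\to0$, then all $\hat\theta_h\ne\hat\theta_g$ and*
$$|\widehat W-W|+\max_h|\hat a_h-a_h|\le C\big(r_N\sqrt T/\underline\sigma_N+r_N/\iota_N+T^{-\gamma}\big).$$

*Proof.* Write $|u|_T^2=T^{-1}\sum_t|u_t|^2$ and $M_t=|x_t|(|x_t|+|w_t|)$. On $\mathcal E$,
$$|\hat\xi-\xi|_T\le C(r_N/\underline\sigma_N)|M|_T.\tag{5}$$

(i) We split $\widehat V-I$ into three terms.

First, $\widehat V=H(\xi+e)$ with $e_t=\hat\xi_t-\xi_t-T^{-1}\sum_s\hat\xi_s$. We have $|e|_T\le|\hat\xi-\xi|_T+T^{-1/2}|W|$, so (5) and Lemma A.1 give $1_{\mathcal E}|e|_T=O_*(T^{-1/2})$. The symmetric matrix with entries $K((s-t)/\kappa_N)$ has norm at most $\sum_j|K(j/\kappa_N)|\le C\kappa_N$. Hence
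$$1_{\mathcal E}|\widehat V-H(\xi)|\le1_{\mathcal E}\,C\kappa_N|e|_T\big(2|\xi|_T+|e|_T\big)=O_*(T^{\rho-1/2}).$$

Second, $I=T^{-1}\sum_{s,t}\mathbb E\xi_s\xi_t'$, so Davydov's inequality gives
$$|\mathbb EH(\xi)-I|\le C\sum_{j\ge1}(j/\kappa_N)\mu(j)^{1/2}=O(T^{-\rho}).$$

Third, fix a lag $0\le j<T$ and sort the products $\xi_t\xi_{t+j}'$ by the residue of $t$ modulo $j+1$. Each class has at most $2T/(j+1)$ terms and mixing coefficients at most $\mu(k)$. By Lemma A.1, the centered sum over all classes is $O_*(\sqrt{(j+1)T})$.

Put $\lambda=(3\vartheta-2)/(2\vartheta-1)$. Then $1<\lambda<3/2$ and $\lambda\le\vartheta$, so $|K(j/\kappa_N)|\le C(\kappa_N/(j+1))^\lambda$. Summing over lags,
$$H(\xi)-\mathbb EH(\xi)=O_*\Big(\kappa_N^\lambda T^{-1/2}\sum_{j=1}^Tj^{1/2-\lambda}\Big)=O_*(T^{\rho\lambda+1-\lambda}).$$
Assumption 2 says that $0<\rho<1-1/\lambda<1/3$. All three exponents are therefore negative, and (i) follows.

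(ii) By Lemma A.1, $|\Sigma|\le C$. Outside an event of negligible probability, the same lemma gives $|M|_T\le C$ and $|W|\le T^\gamma$, while (i) gives $|\widehat V^{\pm1/2}-I|\le T^{-2\gamma}$.

By (5), $|T^{-1/2}\sum_t\hat\xi_t-W|\le Cr_N\sqrt T/\underline\sigma_N$, which yields the bound on $\widehat W-W$. The vectors whose directions define $\hat a_h$ and $a_h$ differ by a relative error of at most $C(r_N/\iota_N+T^{-2\gamma})=o(1)$. Conclude with $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$. ∎

**Lemma A.3 (Tilting a half-space).** *Let $a\in\mathbb R^p$ be a unit vector, $c\ge1$ and $0<\psi\le1/c$. There is a closed set $B$ with $P(Z\in B)\le C\psi c\,\bar\Phi(c)$ and the following property. For every $z\notin B$ and every unit vector $b$ with $|b-a|\le\psi$, the number $b'z-c$ has the sign of $a'z-c$ and exceeds $2\psi$ in absolute value.*

*Proof.* Put $z_\perp=z-(a'z)a$ and $\nu=a'b$. Then $1/2\le1-\psi^2/2\le\nu\le1$ and
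$$b'z-c=\nu(a'z-c)-(1-\nu)c+(b-a)'z_\perp.$$
The last two terms total at most $\psi(1+|z_\perp|)$ in absolute value. The stated property therefore holds for
$$B=\{z:|a'z-c|\le\Delta(z_\perp)\},\qquad\Delta(z_\perp)=2\psi(3+|z_\perp|).$$
Now $a'Z$ is independent of $Z_\perp$, and $\phi(c+u)\le\phi(c)e^{c|u|}$. Since $c\Delta(Z_\perp)\le6+2|Z|$,
$$P(Z\in B)\le\phi(c)\,\mathbb E\big[2\Delta(Z_\perp)e^{c\Delta(Z_\perp)}\big]\le C\psi\phi(c).$$
Finally, $\phi(c)\le2c\,\bar\Phi(c)$ for $c\ge1$. ∎

**Lemma A.4 (Relative normal approximation).** *Uniformly over Borel sets $A\subset\mathbb R^p$ and $\psi\ge1/\log N$,*
$$P(W\in A)\le(1+o(1))P(Z\in A^\psi)+o(1/N).$$

*Proof.* Put $m=\lceil T^{1/8}\rceil$, $n=m^2$ and $L=m^{1/4}$. The symbol $\varepsilon$ denotes negligible quantities that do not depend on $A$, $\psi$ or the block index.

*Blocks.* Cut $\{1,\dots,T\}$ into $n$ intervals whose lengths differ by at most one, and delete the last $m$ dates of each. Let $Y_k$ be the sum of $T^{-1/2}\xi_t$ over what remains of interval $k$. Then $Y_k=O_*(1/m)$ by Lemma A.1. Only $m^3$ dates were deleted, so
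$$W-\sum_kY_k=O_*(m^3/\sqrt T)=O_*(1/m).$$

Let $Z_k\sim\mathcal N(0,\operatorname{var}Y_k)$ be independent of each other and of the data. Covariances between distinct $Y_k$ are negligible by Davydov's inequality, so $V=\sum_k\operatorname{var}Y_k=I+O(1/m)$. We may therefore take $Z=V^{-1/2}\sum_kZ_k$, and then $Z-\sum_kZ_k=O_*(1/m)$.

*Smoothing.* Let $\eta$ have density $\omega(y)\propto\exp(-\sqrt{1+|y|^2})$ on $\mathbb R^p$, and set
$$f(u)=P(u+\eta/L\in A^{\psi/2})=\int_{A^{\psi/2}}L^p\omega(L(z-u))\,dz.$$
The function $\log\omega$ is 1-Lipschitz and has bounded second and third derivatives. Hence
$$f(u+y)\le e^{L|y|}f(u),\qquad|\nabla^jf|\le CL^jf\quad(j=1,2,3).\tag{6}$$
Since $P(|\eta|\ge L\psi/2)$ is negligible,
$$1_A-\varepsilon\le f\le1_{A^\psi}+\varepsilon.\tag{7}$$
By (6) and $f\le1$, Taylor's theorem gives
$$\big|f(u+y)-f(u)-y'\nabla f(u)-\tfrac12y'\nabla^2f(u)y\big|\le CL^3|y|^3\big(f(u)+1\{L|y|>1\}\big).\tag{8}$$

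*Replacement.* Let
$$J_k=\mathbb Ef\Big(\sum_{j\le k}Y_j+\sum_{j>k}Z_j\Big),\qquad U_k=\sum_{j<k}Y_j+\sum_{j>k}Z_j,$$
so that $J_k=\mathbb Ef(U_k+Y_k)$ and $J_{k-1}=\mathbb Ef(U_k+Z_k)$. Apply (8) at $u=U_k$ with $y=Y_k$ and with $y=Z_k$, and take expectations. The indicator terms are negligible because $LY_k$ and $LZ_k$ are $O_*(m^{-3/4})$.

Each other term involving $Y_k$ is a product of two factors. One is an entry of $Y_k$ or $Y_kY_k'$, or is $|Y_k|^3$. The other is a function of $U_k$ bounded by $CL^3$. Given the Gaussian vectors, these factors depend on dates more than $m$ apart. By Davydov's inequality, their expectation factorizes up to a negligible error.

Since $Y_k$ and $Z_k$ have the same mean and covariance, the terms of order at most two cancel up to such errors. Thus
$$J_k-J_{k-1}\le C(L/m)^3\,\mathbb Ef(U_k)+\varepsilon.$$
By (6) and independence, $J_{k-1}\ge\mathbb Ef(U_k)\,\mathbb Ee^{-L|Z_k|}\ge\frac12\mathbb Ef(U_k)$. Therefore
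$$J_k\le\big(1+C(L/m)^3\big)J_{k-1}+\varepsilon.$$
As $n(L/m)^3=m^{-1/4}\to0$, iteration gives $J_n\le(1+o(1))J_0+\varepsilon$.

Outside an event of negligible probability, $|W-\sum_kY_k|$ and $|Z-\sum_kZ_k|$ are at most $m^{-1/2}=o(1/L)$. By (6),
$$\mathbb Ef(W)\le(1+o(1))J_n+\varepsilon,\qquad J_0\le(1+o(1))\mathbb Ef(Z)+\varepsilon.$$
Hence $\mathbb Ef(W)\le(1+o(1))\mathbb Ef(Z)+\varepsilon$, and (7) completes the proof. ∎
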